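# Spare Samples and the Limits of Holdout Reuse

Claude

*Autonomous unpublished manuscript*

## Abstract

A holdout set wears out as it is reused. Suppose that each test run on it needs $t$ samples and errs on fresh data with probability $e^{-b}$. The SparseValidate algorithm of Dwork, Feldman, Hardt, Pitassi, Reingold and Roth supports about $b$ adaptively chosen tests of any kind. For empirical means, differential privacy raises this to about $b^2$ on the same data.

We determine how much of this gain is available for arbitrary tests. With a holdout of $t+s$ independent samples, where $s$ and $b$ are at most a small constant times $t$, the optimal number of adaptive tests is
$$\Theta\Big(b+\frac{bs}{t}\min\{s,b\}\Big).$$
Thus no mechanism improves on SparseValidate by more than a constant factor until it has $\max\{\sqrt t,\ t/b\}$ spare samples. A quadratic budget requires a constant fraction of spare samples. We also obtain the optimal bound when only positive answers are charged to the budget.

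The main ingredient of the lower bound is a mask, built as the parity of exponentially many biased majority votes, that makes an unreliable test look reliable on every subsample of the holdout.

## 1 Introduction

A holdout set is useful because it is independent of the analysis it checks, and every answer it gives erodes that independence. Dwork et al. [DFH+15] proposed two ways to slow the erosion. Thresholdout relies on differential privacy and applies to empirical means and other low-sensitivity functions. SparseValidate relies on description length and applies to every yes-or-no test of a dataset. If one check on fresh data errs with probability $e^{-b}$ then, up to logarithmic factors, the first algorithm can report $b^2$ failed checks and the second only $b$.

Is the linear budget a weakness of SparseValidate, or the price of its generality? A better mechanism might run the test on many subsamples and combine the outcomes in a stable way. To do so it needs more points than the test consumes. For an empirical mean this costs little, since halving the sample only halves $b$. But SparseValidate is meant for tests such as refitting a model or repeating a variable selection, and these may stop working slightly below their nominal sample size. The resource to count is therefore the number of *spare* samples.

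### 1.1 Our Results

An analyst adaptively submits tests $\psi:\mathcal X^t\to\{0,1\}$. A *validator* holds $n=t+s$ independent samples from an unknown distribution and answers each test with one bit. If a test takes some value with probability at least $1-e^{-b}$ on fresh data, the validator must return that value. Otherwise either answer is allowed. As in SparseValidate, the interaction ends after $m$ tests or after $B$ answers equal to 1. Throughout, we write
$$\ell=\ln\frac{em}{B},\qquad \Gamma=\frac st\min\{s,b\}.$$

**Theorem 1.** *There are absolute constants $c,C>0$ such that the following holds whenever $0\le s\le ct$, $C\le b\le ct$ and $1\le B\le m\le e^b$.*

*(a) If for every finite domain there is a validator with error probability at most $1/3$, then*
$$B\le C\cdot\frac b\ell\Big(1+\frac\Gamma\ell\Big).$$

*(b) If $B\le c\cdot\frac b\ell\big(1+\frac\Gamma\ell\big)$, then such a validator exists for every finite domain.*

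SparseValidate achieves $B=\Omega(b/\ell)$. So it can be improved by a factor of order $1+\Gamma/\ell$, and by no more. When all answers count, so that $m=B$ and $\ell=1$, there are three regimes.

| Spare samples | Optimal number of tests |
|---|---|
| $s\le\max\{\sqrt t,\ t/b\}$ | $\Theta(b)$ |
| $\sqrt t\le s\le b$ | $\Theta(bs^2/t)$ |
| $\max\{b,\ t/b\}\le s\le ct$ | $\Theta(b^2s/t)$ |

For example, if $b=t^{0.1}$, then $t^{0.9}$ spare samples gain only a constant factor. Part (a) applies to randomized, computationally unbounded validators that receive the whole truth table of each test. It makes no assumption of privacy or stability.

### 1.2 Overview of the Techniques

**Masking.** A fingerprinting attack learns about the holdout at a rate set by how abruptly the validator changes its answer as a test moves from reliably 0 to reliably 1. The usual test is a majority vote with a random bias. A validator with $s\gg\sqrt t$ spare samples can measure the margin of such a vote by deleting points, and can then respond gradually.

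We prevent this by multiplying the vote by many decoy votes. The decoys are so biased that on fresh data they all come out positive, except with probability $e^{-b}$. They are also so numerous that on any given holdout many of them come close to flipping. The real vote is lost among these near misses once its margin exceeds about $\sqrt{1+bs/t}$ standard deviations. Because the votes are combined by parity, this works for both signs of the margin.

**Dilution.** A validator with many spare samples could discard the points about which the analyst has learned the most. We dilute the population with useless points until it cannot discard enough of the useful ones.

**A matching validator.** We apply a soft maximum and then a soft minimum over random deletions. This turns any test into a score with range $[0,L]$ and fluctuations $O(\sqrt L)$, where $L$ is of order $\min\{s,b\}$. The answers are then compared with those of mechanisms that never see a random $\Theta(s/t)$ fraction of the holdout.

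### 1.3 Related Work

Hardt and Ullman [HU14] and Steinke and Ullman [SU15] showed that $O(n^2)$ adaptive statistical queries can defeat any mechanism. Nissim et al. [NSS+18] and Lyu and Talwar [LT25] sharpened these attacks in several ways. Gribelyuk et al. [GLL+26] gave a nearly matching mechanism that reweights the sample. Statistical queries admit a quadratic budget without spare samples, so these results do not distinguish $s=0$ from $s=t$.

Our attack borrows its framework from this literature. The one-time pads and the freezing of suspected points come from [HU14, SU15], and a final query built from bounded scores appears in [NSS+18]. Skewing the prior to gain a logarithmic factor is an idea of [SU17]. The new ingredient is the parity mask. Its analysis is a truncated second moment argument, familiar from soft covering [HV93].

For arbitrary procedures on $t$ points, Feldman and Steinke [FS17] and Blanc [Bla23] answer about $(n/t)^2$ queries, which is useful when $n\gg t$. The Generic Holdout [NB18] uses the same counting argument as SparseValidate. Rapoport, Cohen and Stemmer [RCS25] prove a linear barrier for concentrated queries, but for dependent data and noise-adding mechanisms.

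Linder et al. [LRSS25] and Steinke and Steinke [SS25] spend spare samples to evaluate a black box privately, and these are the closest precedents for our validator. They control sensitivity, which bounds the variance under $s$ random deletions by $O(s)$. We need the bound $O(\min\{s,b\})$. The last step of our analysis is a change of measure of the kind studied in [EGI21].

## 2 Preliminaries and Basic Techniques

Let $\beta=e^{-b}$. A test $\psi:\mathcal X^t\to\{0,1\}$ is *decisive with value $a$* for a distribution $P$ if $\Pr_{T\sim P^t}[\psi(T)\ne a]\le\beta$.

**Definition 2.** A validator receives $S\sim P^n$ and answers adaptively chosen tests until it has given $m$ answers, or $B$ answers equal to 1. It *errs* if its answer to some decisive test differs from the value of that test. Its *error probability* is the supremum, over all $P$ and all analysts, of the probability that it errs.

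As usual, the analyst may know $P$. She may also submit tests that are not decisive, and it is through these that she learns about $S$. The following is the guarantee of SparseValidate in our notation.

**Lemma 3** ([DFH+15]). *Answering each test by its value on the first $t$ points of $S$ has error probability at most $e^{B\ell-b}$.*

*Proof.* Fix the analyst's coins. Each test is determined by an answer string of length less than $m$ with fewer than $B$ ones. There are $\sum_{i=1}^B\binom mi\le e^{B\ell}$ such strings. Take a union bound over the corresponding decisive tests. ∎

Besides the Chernoff and Hoeffding bounds, we use two known results.

**Lemma 4** (Finner [Fin92]). *Let $x_1,\dots,x_n$ be independent, and let each $F_j\ge0$ depend only on $(x_i)_{i\in J_j}$. If the weights $w_j>0$ satisfy $\sum_{j:\,i\in J_j}w_j\le1$ for every $i$, then $\mathbb E\prod_jF_j^{w_j}\le\prod_j(\mathbb EF_j)^{w_j}$.*

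**Lemma 5** ([BLM13, Chapters 4 and 6]). *(i) Relative entropy with respect to a product measure is at least the sum of the relative entropies of the marginals.*

*(ii) Let $Y,Y_1,\dots,Y_n$ be positive functions of $n$ independent variables, where $Y_i$ does not depend on the $i$th variable. Then*
$$\operatorname{Ent}Y:=\mathbb E[Y\ln Y]-\mathbb EY\ln\mathbb EY\le\sum_i\mathbb E\big[Y\ln(Y/Y_i)-Y+Y_i\big].$$

## 3 Hiding a Test from the Validator

We use a population of $N$ identities. Here $o(1)$ refers to $N\to\infty$ with all other parameters fixed, and is uniform over validators.

### 3.1 Local Validators

Let $\mathcal U$ be the family of $t$-element subsets of $[N]$. A *pattern* is a function $h:\mathcal U\to\{\pm1\}$. It defines a test on $[N]^t$, which outputs 1 exactly when the identities are distinct and $h$ is $+1$ on the set they form. We call $h$ decisive if this test is decisive for the uniform distribution on $[N]$.

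A *local validator* receives a uniformly random $n$-element set $I\subseteq[N]$. When the analyst submits $h$, it sees only the restriction $h|_I$ to subsets of $I$.

**Lemma 6.** *If every finite domain has a validator with error probability at most $\delta$, then there is a local validator with error probability at most $\delta+o(1)$.*

*Proof.* Give each identity $u$ an independent uniform key $k_u\in\{0,1\}^{[m]\times\mathcal U}$. The domain consists of all identity–key pairs, and $P$ is uniform on the $N$ pairs $(u,k_u)$. Encode the pattern $h$ of round $j$ by the table
$$E_j(U)=\mathbf 1[h(U)=1]\oplus\bigoplus_{u\in U}k_u(j,U).$$
The submitted test outputs 0 if its points have repeated identities. Otherwise, with $U$ the set of identities, it outputs the XOR of $E_j(U)$ and the $(j,U)$ bits of the keys in its input. On samples from $P$ this is the test defined by $h$.

With probability $1-o(1)$ the holdout contains a set $I$ of $n$ distinct identities. For $U\not\subseteq I$, the entry $E_j(U)$ involves a key bit that occurs nowhere else in the validator's view. A local validator can therefore simulate that view by drawing keys for $I$ and filling all such entries with fresh random bits. Averaging the error guarantee over the keys proves the claim. ∎

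### 3.2 The Parity Mask

For the rest of this section and in Section 4.1, assume that
$$s\le t/30000,\qquad 32\le b\le t/30000,\qquad m\le e^b. \tag{1}$$
Set
$$\alpha=50\sqrt{(\ell+\Gamma)/t},\qquad \varepsilon=e^{-\ell}/200 .$$
Since $\ell\le b+1$ and $\Gamma\le b$, we have $\alpha^2\le7500\,b/t\le1$.

A random sign has *parameter* $\theta$ if it equals $\pm1$ with probability $e^{\pm\theta}/(2\cosh\theta)$. Its mean is $\tanh\theta$. For $A\subseteq[N]$, let $\mathcal B(\theta,A)$ be the law of a function $\phi:[N]\to\{\pm1\}$ with independent values, of parameter $\theta$ on $A$ and parameter 0 elsewhere.

Let $\mathrm{maj}_\phi(U)$ be the sign of $\sum_{u\in U}\phi(u)$, with ties broken by $\phi(\min U)$. Note that $\mathrm{maj}_{-\phi}=-\mathrm{maj}_\phi$.

**Lemma 7** (Masking). *There are random patterns $W$ and $W^+$ with the following properties.*

1. *With probability $1-o(1)$, $W^+$ is decisive with value 1 and $-W^+$ is decisive with value 0.*
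2. *Let $|I|=n$ and $|A\cap I|\ge n/2$, and draw $\phi\sim\mathcal B(\alpha,A)$ independently of $W$. Then the laws of $(\mathrm{maj}_\phi\cdot W)|_I$ and $W^+|_I$ are within total variation distance $\varepsilon$.*

By symmetry, the second property also holds with $-\alpha$ and $-W^+$ in place of $\alpha$ and $W^+$.

*Proof.* Since $\alpha\le1$, we have $|A\cap I|\tanh\alpha\ge\alpha n/3$.

*The case $s\le b$.* Take $W=W^+\equiv1$. By Hoeffding's inequality, $\sum_{u\in I}\phi(u)>\alpha n/6$ except with probability $e^{-\alpha^2n/72}\le\varepsilon$. Here $\alpha n\ge50s$, so the sum stays positive after any $s$ points are deleted.

*The case $s>b$.* Let
$$\mu=\sqrt{b/s},\qquad M=\big\lfloor\tfrac12e^{-b}(\cosh\mu)^t\big\rfloor .$$
By (1), $\alpha\le\mu/2$. Also $(\cosh\mu)^t\ge e^{t\mu^2/3}\ge4e^b$, so $M\ge\frac14e^{-b}(\cosh\mu)^t$. Draw independent decoys $\phi_1,\dots,\phi_M\sim\mathcal B(\mu,[N])$ and put
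$$W=\prod_{i=1}^{M-1}\mathrm{maj}_{\phi_i},\qquad W^+=\prod_{i=1}^{M}\mathrm{maj}_{\phi_i}.$$

The sum of $\phi_i$ over $t$ fresh identities is nonpositive with probability at most $\big(\frac1N\sum_ue^{-\mu\phi_i(u)}\big)^t$. As $N\to\infty$, this converges in probability to $(\cosh\mu)^{-t}$. Since $M(\cosh\mu)^{-t}\le\beta/2$ and repeated identities have probability $o(1)$, the first property follows.

For the second, let $\nu_1$ be the law of $\phi$ on $I$ and $\nu_0$ the law of a decoy on $I$. Their likelihood ratio satisfies
$$r(\phi):=\frac{\nu_1(\phi)}{\nu_0(\phi)}\le(\cosh\mu)^ne^{-Y},\qquad Y=\sum_{u\in I}\big(\mu-\alpha\mathbf 1[u\in A]\big)\phi(u).$$
The coefficients of $Y$ lie in $[\mu/2,\mu]$, so its mean under $\nu_1$ is at least $\mu\alpha n/6$. Put $\delta=\varepsilon/2$. By Hoeffding's inequality, $Y\ge\mu\alpha n/12$ except with $\nu_1$-probability $e^{-\alpha^2n/288}\le\delta$.

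Now $\mu\alpha n\ge50b$ and $(\cosh\mu)^s\le e^{s\mu^2/2}=e^{b/2}$. Outside the exceptional event, therefore,
$$\frac{r(\phi)}M\le4e^{b}(\cosh\mu)^se^{-50b/12}\le4e^{-2.6b}\le\delta^2,$$
where the last step uses $\ell\le b+1$ and $b\ge32$.

Write $r=r_1+r_2$ with $r_1=r\cdot\mathbf 1[r\le\delta^2M]$. We have shown that $\mathbb E_{\nu_0}r_2\le\delta$, and clearly $\mathbb E_{\nu_0}r_1^2\le\delta^2M$. Insert $\phi$ at a uniformly random position among $M-1$ decoys. Restricted to $I$, the resulting list has density $\frac1M\sum_ir(\phi_i)$ with respect to $\nu_0^M$. Its total variation distance from $\nu_0^M$ is
$$\frac12\,\mathbb E_{\nu_0^M}\Big|\frac1M\sum_ir(\phi_i)-1\Big|\le\frac12\Big(\sqrt{\mathbb E_{\nu_0}r_1^2/M}+2\,\mathbb E_{\nu_0}r_2\Big)\le\frac{3\delta}2\le\varepsilon .$$
The product of the majorities does not depend on the order of the list, so the second property follows. ∎

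## 4 The Lower Bound

### 4.1 The Attack

We first treat the case $s=O(\sqrt{bt})$.

**Proposition 8.** *Assume (1) and $s^2\le200\,bt$. If every finite domain has a validator with error probability at most $0.4$, then $B\ell^2=O(b(\ell+\Gamma))$.*

Since $\ell\le b+1$, the claim is immediate for bounded $B$, and we assume $B\ge20000$. Let
$$K=\lceil B/20\rceil,\qquad\Lambda=\ell/(2\alpha).$$
The analyst keeps a score $Z_u$ for each identity, initially 0. An identity is *active* while $|Z_u|<10\sqrt K$ and *frozen* afterwards. Let $A$ be the current set of active identities. Frozen scores do not change, so $|Z_u|\le11\sqrt K$ at all times.

> **The analyst**
>
> **First phase.** Repeat the following with fresh randomness, until $K$ answers equal 1 or $m-1$ rounds have passed.
>
> 1. With probability $1/2$, submit $-W^+$ (a *negative check*).
> 2. Otherwise draw $x$ from the exponential distribution with mean 1.
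>    - If $x\ge\ell$, submit $W^+$ (a *positive check*).
>    - If $x<\ell$, set $\theta=-\alpha+x/\Lambda$, draw $\phi\sim\mathcal B(\theta,A)$ and submit $\mathrm{maj}_\phi\cdot W$ (a *probe*). On receiving the answer $a$, add $a\,(\phi(u)-\tanh\theta)$ to $Z_u$ for every $u\in A$.
>
> **Last round.** Let $h^*(U)=+1$ if $\sum_{u\in U}Z_u\ge22\sqrt{Ktb}$ or $|U\setminus A|\ge t/4$, and let $h^*(U)=-1$ otherwise. According to a fair coin, submit either $h^*$ or the constant pattern $+1$.

*Proof of Proposition 8.* Run this analyst against the local validator of Lemma 6. She stays within both budgets.

**The checks and $h^*$ are decisive.** With probability $1-o(1)$ all checks are decisive, by Lemma 7. To analyze $h^*$, condition on $I$ and on the type, parameter and answer of every round of the first phase. The validator sees nothing that depends on signs outside $I$. Hence the final scores $Z_u$ for $u\notin I$ are independent and identically distributed. Each is a martingale with at most $K$ nonzero steps, so it has mean 0 and variance at most $K$. In particular, each such $u$ is frozen with probability at most $0.01$.

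By the law of large numbers, with probability $1-o(1)$ the average score over $[N]$ is $o(1)$ and at most a $0.02$ fraction of $[N]$ is frozen. Hoeffding's inequality then shows that $h^*$ accepts a fresh sample with probability at most
$$e^{-2b}+e^{-t/10}+o(1)\le\beta .$$
So $h^*$ is decisive with value 0.

**Scores on the holdout drift upward.** Let $\tau$ be the number of rounds of the first phase that begin with $|A\cap I|\ge n/2$. These form an initial segment of the rounds. Fix a round $j\le\tau$ and condition on everything before it, including the validator's state. Let $a_j$ be the answer and $D_j$ the change in $\sum_{u\in I}Z_u$. Let $\chi_j=-1$ for a negative check and $\chi_j=1$ otherwise.

Let $F(\theta)$ be the probability of answering 1 to a probe with parameter $\theta$. Let $F_+$ and $F_-$ be the corresponding probabilities for positive and negative checks. Lemma 7 gives $|F(\pm\alpha)-F_\pm|\le\varepsilon$. Differentiating the law of $\phi$ on $I$ gives
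$$F'(\theta)=\mathbb E_\theta[a_jQ_j],\qquad Q_j=\sum_{u\in A\cap I}(\phi(u)-\tanh\theta).$$
In a probe $D_j=a_jQ_j$, and in a check $D_j=0$. Integrating by parts,
$$
\begin{aligned}
\mathbb ED_j&=\frac12\int_0^\ell e^{-x}F'(-\alpha+x/\Lambda)\,dx\\
&=\frac\Lambda2\Big(e^{-\ell}F(\alpha)-F(-\alpha)+\int_0^\ell e^{-x}F(-\alpha+x/\Lambda)\,dx\Big)\\
&\ge\Lambda\big(\mathbb E[\chi_ja_j]-\varepsilon\big).
\end{aligned}\tag{2}
$$

**The drift is concentrated.** Hoeffding's inequality gives $\Pr[Q_j^2\ge y]\le2e^{-y/(2n)}$, and hence $\mathbb E(Q_j^2-4n\ell)_+\le4ne^{-2\ell}$. In a probe, $D_j^2\le4n\ell a_j+(Q_j^2-4n\ell)_+$. At most $K$ answers equal 1, and $me^{-2\ell}\le B/e^2\le20K/e^2$. Removing the conditioning, we get
$$\mathbb E\sum_{j\le\tau}D_j^2\le4n\ell K+4nme^{-2\ell}\le15n\ell K .$$

Let $X_j=D_j-\Lambda\chi_ja_j$. Then $\mathbb E\sum_{j\le\tau}X_j^2\le30n\ell K+2\Lambda^2K$. By (2), the conditional means of the $X_j$ sum to at least $-\Lambda m\varepsilon\ge-\Lambda K/25$. Subtract these means and apply Chebyshev's inequality to the resulting martingale. With probability at least $0.99$,
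$$\sum_{j\le\tau}D_j\ge\Lambda\sum_{j\le\tau}\chi_ja_j-\frac{\Lambda K}{25}-10\sqrt{30n\ell K+2\Lambda^2K}. \tag{3}$$

**The last round.** Suppose, for a contradiction, that
$$\Lambda K/2-55\sqrt{n\ell K}\ \ge\ 22\sqrt{Ktb}+11s\sqrt K. \tag{4}$$
Imagine the types of all $m-1$ rounds as drawn in advance. The number of positive checks among them is binomial with mean at least $B/11$. By Chebyshev's inequality it is at least $K$ with probability at least $0.99$. Assume that this happens, that (3) holds, and that every check receives its intended answer. We claim that $h^*|_I\equiv+1$.

If more than half of $I$ is frozen at the end, then every $t$-element subset of $I$ has at least $n/2-s\ge t/4$ frozen members, and the claim holds. Otherwise $\tau$ covers the whole first phase. That phase ends with $K$ answers equal to 1, none of them to a negative check, so $\sum_j\chi_ja_j=K$. Since $K\ge1000$, (3) shows that $\sum_{u\in I}Z_u$ is at least the left side of (4). Deleting $s$ points lowers this sum by at most $11s\sqrt K$, and the claim holds again.

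Thus, with probability at least $0.98$, either some check is answered wrongly or $h^*|_I\equiv+1$. In the latter case the last answer is independent of the analyst's coin, while the two possible patterns require opposite answers. The validator therefore errs with probability at least $0.49-o(1)$, a contradiction.

So (4) fails. Using $n\le2t$, $\ell\le2b$ and $s^2\le200\,bt$, we obtain $\Lambda^2K=O(tb)$. That is,
$$B\ell^2=O(\alpha^2tb)=O\big(b(\ell+\Gamma)\big).\qquad∎$$

### 4.2 Dilution

The attack had to fool the validator on every subsample, which is why it needed $s=O(\sqrt{bt})$. We reduce to that case by shrinking $t$ while keeping $s/t$ the same up to a constant factor.

*Proof of Theorem 1(a).* If $s^2\le200\,bt$, apply Proposition 8. Otherwise $s>b$. Put $\gamma=s/t$, so that $\Gamma=\gamma b$, and let
$$w=8b/\gamma^2\le t,\qquad t'=\lfloor(1-\gamma)w\rfloor,\qquad n'=\lceil(1+\gamma)^2w\rceil,\qquad b'=b+\ln2 .$$
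We construct a validator with parameters $t',n',b'$ from the given one.

Given $n'$ samples from $P'$, let $P$ be the distribution that draws from $P'$ with probability $w/t$ and otherwise returns a new symbol $\bot$. We can simulate $n$ samples from $P$ unless more than $n'$ draws from $P'$ are needed. By the Chernoff bound, this has probability at most $e^{-\gamma^2w/3}\le e^{-2b}$.

Convert a test $\psi'$ on $t'$ points into a test $\psi$ on $t$ points by applying $\psi'$ to the first $t'$ entries other than $\bot$. If there are too few such entries, output 0. This has probability at most $e^{-\gamma^2w/2}\le\beta/2$. So if $\psi'$ is decisive at level $e^{-b'}=\beta/2$, then $\psi$ is decisive at level $\beta$ with the same value. The new validator has error probability at most $1/3+e^{-2b}\le0.4$.

Let $s'=n'-t'$. If $c$ is small enough, then $t'\ge0.8w$ and $s'\le4\gamma w$. Hence
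$$s'/t'\le5\gamma,\qquad b'/t'\le\gamma^2,\qquad s'^2\le128\,bw\le200\,b't' .$$
Proposition 8 applies to the new parameters and gives
$$B\ell^2=O\big(b'(\ell+s'b'/t')\big)=O\big(b(\ell+\Gamma)\big).\qquad∎$$

## 5 A Matching Validator

### 5.1 Making Any Test Concentrated

Fix $0<p\le1/2$, and let $D\subseteq[n]$ contain each index independently with probability $p$. For a function $F$ on subsets of $[n]$, define
$$(\mathsf TF)(J)=\mathbb E\,F(J\setminus D),\qquad\partial_iF(J)=F(J\setminus\{i\})-F(J).$$
Given $f:2^{[n]}\to\{0,1\}$ and $L>0$, let
$$g_1=\ln\mathsf Te^{Lf},\qquad g=-\ln\mathsf Te^{-g_1}. \tag{5}$$
Both functions take values in $[0,L]$. Write $\mathbf J=[n]\setminus D$.

**Lemma 9.** *For every $f$:*

1. *For $a\in\{0,1\}$, we have $|\mathbb Eg(\mathbf J)-aL|\le e^L\,(\mathsf T^3\mathbf 1[f\ne a])([n])$.*
2. *For all real $\theta$, we have $\ln\mathbb Ee^{\theta(g(\mathbf J)-\mathbb Eg(\mathbf J))}\le4L\theta^2$.*

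*Proof.* Jensen's inequality gives $g\le\mathsf Tg_1$, and $g_1=\ln(1+(e^L-1)\mathsf Tf)\le e^L\mathsf Tf$. Thus $g\le e^L\mathsf T^2f$. Jensen's inequality also gives $g_1\ge L\mathsf Tf$. Since $e^{Lx}\le1+e^Lx$ on $[0,1]$,
$$L-g\le\ln\mathsf Te^{L\mathsf T(1-f)}\le e^L\mathsf T^2(1-f).$$
Applying $\mathsf T$ once more proves the first claim.

For the second claim, let
$$\Phi(d)=de^d-e^d+1=\sum_{k\ge2}\frac{(k-1)d^k}{k!}\ge0.$$
We first show that if $G$ takes values in an interval of length $L$ and $F=\ln\mathsf Te^G$, then for every $J$,
$$p\sum_i\Phi(\partial_iF(J))\le L. \tag{6}$$
Tilt the law of $D$ by the density $e^{G(J\setminus D)-F(J)}$. This density is at most $e^L$, so the tilted law has relative entropy at most $L$. Under the tilted law, $i\in D$ with probability $pe^{d}$, where $d=\partial_iF(J)$. Using $y\ln(y/y')\ge y-y'$ for the outcome $i\notin D$, the relative entropy of this marginal is at least $pde^d+p-pe^d=p\Phi(d)$. Lemma 5(i) now gives (6).

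Applying (6) with $G=-g_1$ gives $p\sum_i\Phi(-\partial_ig)\le L$, which controls the negative differences of $g$. For the positive ones, let $\widetilde{\mathbb E}$ denote expectation under the tilt for $G=-g_1$. Then
$$e^{-\partial_ig(J)}=\widetilde{\mathbb E}\,e^{-\partial_ig_1(J\setminus D)},\qquad\text{so}\qquad\partial_ig(J)\le\widetilde{\mathbb E}\,\partial_ig_1(J\setminus D).$$
The function $d\mapsto\Phi(d_+)$ is convex, nondecreasing and at most $\Phi$. Jensen's inequality and (6) with $G=Lf$ therefore give $p\sum_i\Phi((\partial_ig)_+)\le L$. Altogether,
$$p\sum_i\Phi(|\partial_ig(J)|)\le2L\quad\text{for every }J.$$

Apply Lemma 5(ii) with $Y=e^{\theta g(\mathbf J)}$ and $Y_i=e^{\theta g(\mathbf J\cup\{i\})}$. For $|\theta|\le1$, the power series gives $\Phi(\theta d)\le\theta^2\Phi(|d|)$. Hence
$$\operatorname{Ent}Y\le\frac p{1-p}\sum_i\mathbb E\big[Y\,\Phi(\theta\,\partial_ig(\mathbf J))\big]\le4L\theta^2\,\mathbb EY .$$
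The derivative of $\theta^{-1}\ln\mathbb EY$ is $\operatorname{Ent}Y/(\theta^2\,\mathbb EY)\le4L$. Integrating from 0 proves the claim for $|\theta|\le1$. For $|\theta|>1$ it follows from $0\le g\le L$. ∎

### 5.2 Turning a Score into an Answer

We next give a response rule that is always correct on clear cases and, like the sparse vector technique, pays mainly for positive answers. Write
$$R(z)=\ln(1+e^z),\qquad q(a\mid z)=e^{az-R(z)}\quad(a\in\{0,1\}).$$

**Lemma 10.** *Let $\ell\ge1$ and $v>0$, and suppose that $\kappa:=1600e^{11}\ell^2v\le\ell$. There are a function $\zeta:[0,1]\to\mathbb R$ and a rule with the following properties. Given the law of a random variable $G\in[0,1]$ that satisfies $\ln\mathbb Ee^{\theta(G-\mathbb EG)}\le v\theta^2$ for all $\theta$, the rule outputs a random bit. For each $a\in\{0,1\}$:*

1. *If $|\mathbb EG-a|\le1/4$, then the output is $a$ with probability 1.*
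2. *$\ln\Pr[\text{output}=a]\le\kappa(a+2e^{-\ell})+\mathbb E\ln q(a\mid\zeta(G))$.*

*Proof.* Let $\eta=40\ell\sqrt v$, so that $\kappa=e^{11}\eta^2$, and let $\eta_1=\min\{1,\eta\}$. Define
$$\omega(z)=\max\big\{\eta_1,\ \min\{1,e^{-z/2},e^{(z+\ell)/2}\}\big\},\qquad H(z)=\int_0^z\omega(y)\,dy,$$
and let $\zeta(x)=H^{-1}\big(40\ell(x-\frac12)\big)$. Put $z=\zeta(G)$, $\bar z=\mathbb Ez$ and $z_0=\zeta(\mathbb EG)$. We claim that
$$|\bar z-z_0|\le\sqrt2,\qquad\mathbb ER(z)\le R(\bar z+\kappa)+\kappa e^{-\ell}. \tag{7}$$

If $\eta\ge1$, then $\zeta$ is affine. So $\bar z=z_0$, and $\mathbb ER(z)\le\ln(1+\mathbb Ee^z)\le R(\bar z+\eta^2)$, as required.

If $\eta<1$, let $y=|G-\mathbb EG|/\sqrt v$ and $d=|z-z_0|$. The hypothesis on $G$ gives $\mathbb Ey\le\sqrt2$ and $\mathbb E[y^2e^{2y}]\le\mathbb Ee^{3y}\le2e^9$. We have $|H(z)-H(z_0)|=\eta y$. Since $\omega\ge\eta$ and $\ln\omega$ is $\frac12$-Lipschitz,
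$$d\le y,\qquad\omega(z_0)\,d\,e^{-d/2}\le\eta y .$$
The first inequality gives $|\bar z-z_0|\le\sqrt2$.

Checking the ranges $(-\infty,-\ell]$, $[-\ell,0]$ and $[0,\infty)$ separately shows that $R''/\omega^2\le R'+e^{-\ell}$. Both $\ln R'$ and $\ln R''$ are 1-Lipschitz. By convexity of $R$ and Taylor's theorem,
$$
\begin{aligned}
\mathbb ER(z)-R(\bar z)&\le\mathbb E\big[R(z)-R(z_0)-R'(z_0)(z-z_0)\big]\le\tfrac12R''(z_0)\,\mathbb E[d^2e^d]\\
&\le e^9\eta^2\big(R'(z_0)+e^{-\ell}\big)\le\kappa\big(R'(\bar z)+e^{-\ell}\big).
\end{aligned}
$$
Since $R(\bar z)+\kappa R'(\bar z)\le R(\bar z+\kappa)$, this proves (7).

Now let $\hat z=\bar z+\kappa$ and $z^*=3\ell/\eta_1$. The rule outputs 1 if $\hat z\ge z^*$, outputs 0 if $\hat z\le-z^*$, and otherwise samples from $q(\cdot\mid\hat z)$.

If $|\mathbb EG-a|\le1/4$, then $|H(z_0)|\ge10\ell$, and $z_0$ is positive exactly when $a=1$. Since $|H(z_0)|\le\eta_1|z_0|+\ell+2$, we get $|z_0|\ge7\ell/\eta_1$. Moreover $|\hat z-z_0|\le\sqrt2+\kappa\le3\ell$. This proves the first property.

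In all cases $\Pr[\text{output}=a]\le(1+e^{-z^*})\,q(a\mid\hat z)$, and $e^{-z^*}\le e^{-\ell}\eta_1^2\le\kappa e^{-\ell}$. Therefore
$$\ln\Pr[\text{output}=a]\le\kappa e^{-\ell}+a\kappa+a\bar z-R(\bar z+\kappa).$$
The second property follows from (7). ∎

### 5.3 The Validator and Its Guarantee

For $s\ge1$, let $p=s/(12n)$ and $L=\min\{s,b\}/4$.

> **The validator**
>
> On each test $\psi$:
>
> 1. For $J\subseteq[n]$, let $f(J)$ be the value of $\psi$ on the first $t$ holdout points indexed by $J$. If $|J|<t$, let $f(J)=0$.
> 2. Form $g$ as in (5), and let $G_\psi(J)=g(J)/L$.
> 3. Answer by applying the rule of Lemma 10, with $v=4/L$, to the law of $G_\psi(\mathbf J)$.

By Lemma 9, $G_\psi(\mathbf J)$ satisfies the concentration hypothesis of Lemma 10 for every holdout and every test.

*Proof of Theorem 1(b).* Fix a sufficiently large absolute constant $C_1$, and take $c$ small in terms of $C_1$. If $\Gamma\le C_1\ell$, then $B\ell\le c(1+C_1)b\le b/2$, and Lemma 3 applies.

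Otherwise we use the validator above. Now $L\ge\Gamma/4\ge C_1\ell/4$. So $L\ge8$, and $\kappa=O(\ell^2/L)$ is at most $\ell$, as Lemma 10 requires.

**A fixed test.** Let $\psi$ be decisive with value $a$, and let $J_3$ be the result of three rounds of random deletion from $[n]$. Call $S$ *bad for $\psi$* if
$$\Pr_{J_3}\big[\,|J_3|\ge t\text{ and }f(J_3)\ne a\,\big]>e^{-b/2}.$$
The left side has expectation at most $e^{-b}$ over $S$. So $S$ is bad with probability at most $e^{-b/2}$.

The number of deleted indices is binomial with mean at most $3pn=s/4$. Hence $\Pr[|J_3|<t]\le(e/4)^s\le e^{-s/3}$. If $S$ is not bad, Lemma 9 gives
$$|\mathbb EG_\psi(\mathbf J)-a|\le\frac{e^L(e^{-b/2}+e^{-s/3})}L\le\frac2L\le\frac14,$$
and the answer is certainly $a$.

**Adaptive tests.** Fix $P$ and the analyst's coins. A complete answer string $y$ then determines all the tests. Let $\mathcal E_y$ be the set of holdouts that are bad for some decisive test among them. Then $P^n(\mathcal E_y)\le me^{-b/2}$.

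For a fixed $J$, consider the auxiliary mechanism that answers each $\psi$ by sampling from $q(\cdot\mid\zeta(G_\psi(J)))$. Let $q_J(y\mid S)$ be the probability that it produces $y$. This depends only on the points indexed by $J$, and it sums to 1 over $y$.

The string $y$ has at most $B$ ones, and $2me^{-\ell}\le B$. Summing the second property of Lemma 10 over the rounds therefore gives
$$\Pr[y\mid S]\le e^{2\kappa B}\prod_{J\subseteq[n]}q_J(y\mid S)^{\Pr[\mathbf J=J]} .$$
Each index belongs to $\mathbf J$ with probability $1-p$. We may thus apply Lemma 4 to these factors together with $\mathbf 1_{\mathcal E_y}$, which receives weight $p$. Followed by the inequality of arithmetic and geometric means, this yields
$$\mathbb E_S\big[\mathbf 1_{\mathcal E_y}(S)\Pr[y\mid S]\big]\le e^{2\kappa B}\,P^n(\mathcal E_y)^p\ \mathbb E_{\mathbf J}\mathbb E_S\,q_{\mathbf J}(y\mid S).$$
Summing over $y$ bounds the error probability by
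$$e^{2\kappa B}\big(me^{-b/2}\big)^p. \tag{8}$$

It remains to check the parameters. We have $B\ell^2\le2cb\Gamma\le192\,c\,pbL$. For small $c$, this gives $2\kappa B=O(B\ell^2/L)\le pb/8$. Also $B\le b^2$ and $b\ge\Gamma>C_1\ell$, so
$$\ln m\le\ell+\ln B\le b/C_1+2\ln b\le b/8 .$$
Hence (8) is at most $e^{-pb/4}\le\beta^{s/(96t)}\le e^{-\Gamma/96}\le1/3$. ∎

## 6 Conclusions

For arbitrary tests on a holdout with few spare samples, the description length bound of [DFH+15] is optimal up to a constant factor. Neither differential privacy, nor max-information, nor any other method improves on it. Beyond that range, the possible improvement is a factor of order $\Gamma/\ell$.

Two limitations remain. Like the attacks on which it builds, our lower bound uses a very large domain and an analyst who knows the distribution. Our validator takes exponential time and, unlike SparseValidate, needs independent samples. It would be useful to know whether natural procedures with sharp sample thresholds, such as sparse recovery, produce the same masking effect as the parity construction.
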